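# Online Video Streaming from Erasure-coded Storage: Matching the Optimal Stall Duration with a Θ(log log m) Speed-up

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stalls in video streamed from erasure-coded storage have been bounded for particular policies, but these bounds do not say how close a policy is to the best possible one. This paper compares an online policy with every schedule, including schedules that know all future requests. We consider $m$ servers with arbitrary deterministic chunk times, arbitrary MDS codes and placement, a common segment duration, and a common positive start-up delay. With bandwidth increased by a factor $O(\log\log m)$, one online policy has, on every finite request sequence, a mean stall duration no larger than the optimum at the original bandwidth. For a prescribed threshold and any fixed $\eta>0$, its stall duration tail probability is also within a factor $1+\eta$ of the optimum. The speed-up does not depend on the load, the video lengths or the server speeds. For every fixed $(n,k)$ code with $n>k$, a speed-up of $\Omega(\log\log m)$ is necessary in the worst case for any finite ratio. Approximating the optimal tail at all thresholds at once can require a speed-up of $\Omega(\sqrt m)$, even offline. The guarantees extend to shifted exponential chunk times with positive shifts, at the cost of a distribution-dependent factor in bandwidth and an exponentially small additive term.

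## I. Introduction

Erasure coding lets a video segment be rebuilt from any $k$ of its $n$ coded chunks. A streaming service on such a store has to decide which servers supply each segment and in which order each server transmits. The viewer experiences the outcome as time spent stalled.

Al-Abbasi and Aggarwal [1] formulated this problem with two quality of experience (QoE) metrics, the mean stall duration and the stall duration tail probability. They bounded both when servers are chosen at random and serve whole videos in arrival order, and they minimized a convex combination of the bounds. They left open the optimal choice of servers and the use of out-of-order service. Behind both is one question: can a policy that sees only the past stall as little as the best schedule?

The optimum can be zero, so a policy with a finite ratio must never stall unnecessarily. The system can also be overloaded, and then the policy must choose whom to delay. That choice is not a sum of per-segment decisions, because one stall postpones every later deadline of the same video.

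We answer the question in terms of the extra bandwidth given to the online policy. The main results are as follows.

- **Mean stall duration.** With deterministic chunk times and speed-up $O(\log\log m)$, an online policy has total stall duration at most that of every unit-speed schedule (Theorem 1).
- **Tail probability.** For a given threshold, speed-up $O(\eta^{-1}\log\log(m/\eta))$ gives a tail probability within a factor $1+\eta$ of the optimum (Theorem 2). One policy achieves both guarantees, and hence serves every value of the tradeoff parameter in [1] (Corollary 1). Corollary 2 treats random service times.
- **Necessity.** For every fixed code with redundancy, speed-up $o(\log\log m)$ gives no finite worst-case ratio for either metric, even with randomization (Theorem 3).
- **Several thresholds.** For fixed $\eta$, speed-up $O(r\log\log m)$ handles $r$ thresholds. On $r(r+1)$ servers, speed-up $r/8$ can be necessary even offline (Theorem 4).

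These results determine an order of growth. The constants in the upper bounds are very large, and we have not optimized them.

Section II reviews related work and Section III gives the model. Section IV divides videos into blocks, and Section V develops the algorithms that serve them. Sections VI and VII treat the two metrics. Section VIII combines them and gives the lower bounds, and Section IX concludes. Proofs are in the appendices.

## II. Related Work

*Latency and Stalls in Erasure-coded Storage:* Probabilistic scheduling was introduced for file download in [2] and applied to streaming in [1]. Later work added video quality [4] and caches [5]; see the survey [3]. These papers optimize upper bounds within a family of policies. We know of no published guarantee for stall duration in this setting relative to all schedules.

*Online Scheduling with Extra Speed:* We use the speed augmentation framework of [6]. Constant speed-up suffices to meet feasible deadlines on identical machines [7]. It also gives constant ratios for weighted flow time on unrelated machines [8] and for general functions of flow time on one machine [9]. Flow time guarantees do not control stalls, whose optimum may be zero. Guarantees on the number of jobs completed [10] likewise do not control the number that fail.

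The closest lower bounds are [11] and [12]. Anand et al. [11] show that maximum stretch under restricted assignment has ratio $\Omega(\log m)$ at constant speed. Chrobak et al. [12] show that matching the optimal value on one overloaded machine requires a speed-up at least doubly logarithmic in the range of job value densities. Theorem 3 uses nested time scales, in the spirit of these results, and a hidden surviving server, as in [14].

*Techniques:* Exponential congestion prices come from online routing [13], and comparison with a slower optimum through prices is the dual fitting method of [8]. Our price estimates use the dyadic Carleson embedding argument and an interval covering argument from harmonic analysis.

## III. System Model

There are $m\ge4$ servers, and server $j$ needs time $t_j>0$ to transmit one chunk. Request $v$ arrives at time $a_v\ge0$ and asks for a video of $L_v$ segments, each of which plays for $\tau>0$ seconds. The video is stored on a set $S_v$ of servers with an $(|S_v|,k_v)$ MDS code, one chunk of every segment on each server. Segment $q$ is downloaded at the first time $D_v^{(q)}$ by which $k_v$ distinct servers have delivered their chunks of it.

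Playback may start $d>0$ seconds after arrival. The play time recursion of [1] gives the stall duration

$$\Gamma_v=\max_{1\le q\le L_v}\big(D_v^{(q)}-a_v-d-(q-1)\tau\big)^+ .$$

The request sequence is finite and otherwise arbitrary. The *mean stall duration* is the average of $\Gamma_v$ over the requests. The *tail probability* at $x$ is the fraction of requests with $\Gamma_v>x$. Bounds that hold for every sequence also hold in expectation for Poisson or other random requests.

A *schedule* may serve a request at any time after its arrival. It may choose servers separately for each segment, reorder and preempt chunks, share bandwidth, and fetch redundant chunks. An *online policy* knows $m,(t_j),\tau,d$ and learns $L_v,S_v,k_v$ at time $a_v$. With *speed-up* $\sigma$, its chunk times are $t_j/\sigma$.

A *reference schedule* is any unit-speed schedule that serves the same requests from the same placement. It may know the future. Its stall durations are denoted by $\Gamma_v^*$. Logarithms are to base 2, and all $O(\cdot)$ constants are absolute.

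## IV. Download Times of the Blocks

### A. Tasks

A *dyadic interval* has the form $[i2^p,(i+1)2^p)$ with integers $i\ge0$ and $p$. A *task* $e$ asks for $\ell_e$ segments within a dyadic *window* $I_e$, each from $k_e$ distinct servers of a set $S_e$. It is revealed when its window starts, and it *fails* if it is not completed in the window. Its fractional allocations are

$$Y_e=\Big\{y\in[0,\ell_e]^m:\ \sum_j y_j=k_e\ell_e,\quad y_j=0\text{ for }j\notin S_e\Big\}.$$

Every integral $y\in Y_e$ can be realized: list each server $j$ exactly $y_j$ times in a row, and deal the list cyclically to the $\ell_e$ segments.

A task is *$c$-admissible* if $t_j\le c|I_e|$ for all $j\in S_e$. A set $F$ of tasks is *$c$-feasible* if there are $y_e\in Y_e$ with

$$t_j\sum_{e\in F:\ I_e\subseteq I}y_{ej}\le c|I|\qquad\text{for every server }j\text{ and dyadic }I.$$

Subsets of $c$-feasible sets are $c$-feasible.

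### B. Blocks of a Video

Fix a target delay $\bar d\ge d$. Let $h$ be the power of two in $(\bar d/12,\bar d/6]$, and put $W_b=2^bh$ for $b\ge0$. *Block $b$* of request $v$ consists of its first

$$\ell_b=\min\{L_v,\lceil12W_b/\tau\rceil\}$$

segments. Its *slot* is the first dyadic interval of length $W_b$ that starts no earlier than the end of slot $b-1$, or no earlier than $a_v$ if $b=0$. The gap before slot $b\ge1$ is at most $W_{b-1}$. By induction, slot $b$ ends by $a_v+3W_b$.

The left half of a slot is the *test window* and the right half is the *service window*. Put $c_0=1350$. With either window, we regard the block as a $c_0$-admissible task on the servers $\{j\in S_v:t_j\le c_0W_b/2\}$.

A block $b\ge1$ is a *growth block* if $\ell_b>\ell_{b-1}$, and a *repeat block* otherwise. Block 0 and the growth blocks are *regular*. A growth block has $\ell_{b-1}=\lceil 6W_b/\tau\rceil$ and $\ell_b\ge2$, so

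$$6W_b\le\tau\ell_b\le24W_b. \tag{1}$$

Each segment $q$ first appears in a regular block. If this is a growth block $b$, then $(q-1)\tau\ge6W_b$. Also $3W_0\le\bar d/2$. Hence, if the block in which $q$ first appears is completed in its slot,

$$D_v^{(q)}\le a_v+\tfrac12\big(\bar d+(q-1)\tau\big). \tag{2}$$

Given a reference schedule, call block $b$ of $v$ *easy* if $\Gamma_v^*\le\bar d-d+108W_b$.

**Lemma 1.** *A set of easy blocks with at most one repeat block per request is $c_0$-feasible, both with test windows and with service windows.*

*Proof.* See Appendix A.

## V. Proposed Algorithm

The policy has three parts. A *filter* selects blocks that can all be served. A *guaranteed scheduler* serves them. An *auction* decides which of the remaining blocks to serve. The auction has an additive error, and the filter ensures that this error arises only when the reference schedule also stalls.

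Throughout this section, $c\ge1$, $0<\delta\le1/2$, and there are finitely many tasks. The lemmas hold for every task sequence, so later tasks may depend on earlier outcomes.

### A. Filter

A *cut* is a tuple $K=(K_1,\dots,K_m)$ of finite unions of dyadic intervals. Define

$$\operatorname{cap}(K)=\sum_j\frac{|K_j|}{t_j},\qquad \psi_e(K)=\ell_e\big(k_e-\#\{j\in S_e:I_e\not\subseteq K_j\}\big)^+ .$$

Thus $\psi_e(K)$ is the number of chunks that the code forces $e$ to obtain inside the cut.

When a task window $J$ ends, let $E_J$ be the set of all tasks with windows in $J$. The filter chooses a cut $K^J$ that maximizes

$$G_J(K)=\sum_{e\in E_J}\psi_e(K)-\frac c\delta\operatorname{cap}(K).$$

A maximizer exists because each $K_j$ may be taken to be a union of task windows. A task with window $J$ is *admitted* if $\psi_e(K^J)=0$, and *refused* otherwise.

**Lemma 2.** *The admitted tasks form a $(c/\delta)$-feasible set. For every $c$-feasible set $F$ of tasks and every task window $J$,*

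$$\sum_{e\in F\cap E_J}\psi_e(K^J)\le\delta\sum_{e\in E_J}\psi_e(K^J), \tag{3}$$

$$\sum_{e\text{ refused}}\ell_e\le2m\sum_{e\notin F}\ell_e. \tag{4}$$

*Proof.* See Appendix B.

### B. Guaranteed Scheduler and Auction

**Lemma 3.** *An online algorithm with speed-up $O(c\log\log m)$ completes all its tasks whenever they are $c$-admissible and form a $c$-feasible set.*

**Lemma 4.** *Let $0<\varepsilon\le1$. Suppose that tasks are $c$-admissible, carry budgets $w_e>0$, and have windows of length at least a known $h_0$. An online algorithm with speed-up $O(c\delta^{-1}\log\log(m/\varepsilon))$ gives each task a charge $\chi_e\in[0,w_e]$ by the end of its window, with two properties. Every failed task has $\chi_e=w_e$. Every $c$-feasible set $F$ satisfies*

$$\sum_{e\in F}\chi_e\le\delta\sum_e\chi_e+\varepsilon\,\mathcal W,\qquad\text{where }\ \mathcal W=\sum_{e:\,|I_e|>h_0}w_e. \tag{5}$$

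*Proof of Lemmas 3 and 4.* See Appendix C.

### C. Handling of a Block

A block is issued at the start of its slot. Growth blocks go to the filter with their test windows. Admitted blocks then go to the guaranteed scheduler with their service windows. All other issued blocks go to the auction with their service windows. The filter and the auction use $c=c_0$, and $h_0=h/2$, so block 0 does not contribute to $\mathcal W$.

If a service window lies in a dyadic interval $I$, the matching test window lies in the dyadic parent of $I$. By Lemma 2, the admitted blocks are therefore $(2c_0/\delta)$-feasible with their service windows. We run the guaranteed scheduler with $c=2c_0/\delta$, and **no admitted block fails**.

*Remark 1.* Preemption can be avoided at the cost of a constant factor. Round each $t_j$ down to a power of two, which only helps the reference schedule. Appendix C splits each server into streams of a sufficiently large speed $s$. Take $s\ge c_0$ to be the same power of two for all streams. Every window that uses server $j$ is then a union of aligned ticks of length $t_j/s$, and each stream sends whole chunks in these ticks. The streams can take turns within a tick.

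## VI. Mean Stall Duration

Take $\bar d=d$, $\delta=1/16$ and $\varepsilon=1/(64m)$. The policy has three rules.

1. Issue every regular block.
2. Issue a repeat block $b$ exactly when block $b-1$ was issued and failed.
3. When block $b$ enters the auction, give it budget $W_b$.

A failed block is retried as part of the next one. The resulting delay is of order $W_b$, which explains the budget.

**Theorem 1.** *This deterministic online policy uses speed-up $O(\log\log m)$. For every request sequence and every reference schedule,*

$$\sum_v\Gamma_v\le\sum_v\Gamma_v^* .$$

*Proof.* See Appendix D.

## VII. Stall Duration Tail Probability

For the tail, the reference schedule pays only once for abandoning a video, however long the video is. The policy must therefore limit the total interference that a request causes over all its blocks.

Fix $x\ge0$ and $0<\eta\le1$. Take $\bar d=d+x$, $\delta=\eta/5$, $\lambda=\delta/(192m)$ and $\varepsilon=12\lambda\delta$. Each request has an *account*, initially zero.

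1. Issue a regular block exactly when the account is below 1 at the start of its slot, after any charges made at that instant. Its budget is 1 minus that account. Issue no repeat blocks.
2. Add each auction charge to the account of its request.
3. When the filter processes a test window $J$, charge $\lambda\tau\psi_e(K^J)/|J|$ to the request of each $e\in E_J$.

Segments left undelivered are sent in arrival order on one further unit of bandwidth.

**Theorem 2.** *This deterministic online policy uses speed-up $O(\eta^{-1}\log\log(m/\eta))$. For every request sequence and every reference schedule,*

$$\#\{v:\Gamma_v>x\}\le(1+\eta)\,\#\{v:\Gamma_v^*>x\}.$$

*Proof.* See Appendix E.

## VIII. Joint Optimization and Its Limits

### A. Tradeoff between the Two Metrics

Run the policies above side by side on separate bandwidth. Each client plays the first copy of a segment that it obtains, so it stalls no longer than under any one of them. This gives the following.

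**Corollary 1.** *Given $r\ge1$ thresholds and $0<\eta\le1$, one online policy with speed-up $O(r\eta^{-1}\log\log(m/\eta))$ satisfies Theorem 1 and satisfies Theorem 2 at each threshold. In particular, for one threshold $x$ and all $\theta\in[0,1]$ at once, its value of*

$$\theta\cdot(\text{mean stall duration})+(1-\theta)\cdot(\text{tail probability at }x)$$

*is at most $1+\eta$ times that of any reference schedule.*

### B. Shifted Exponential Service Times

As in [1], suppose now that a chunk at server $j$ takes time $\beta_j+\mathrm{Exp}(\alpha_j)$, independently of everything else. Assume $\beta_j>0$ and $k_v\le k$. Let $\sigma$ be the speed-up of the non-preemptive policy of Corollary 1 for one threshold $x$. Put

$$\sigma'=\sigma\max_j\Big(1+\frac2{\alpha_j\beta_j}\Big),\qquad\nu=\frac{\sigma'}2\min_j\alpha_j,\qquad\xi=\frac{2k\,e^{-\nu d/2}}{1-e^{-\nu\tau/2}}.$$

**Corollary 2.** *An online policy with speed-up $\sigma'$ has the following guarantees, for every request sequence and against every unit-speed policy. Its expected mean stall duration exceeds that of the other policy by at most $\xi/\nu$. Its expected tail probability at $x$ is at most $1+\eta$ times that of the other policy, plus $\xi$.*

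*Proof.* See Appendix F.

### C. Lower Bounds

Both lower bounds use identical servers with $t_j=1$.

**Theorem 3.** *Let $n>k\ge1$, $\sigma\ge1$, $x\ge0$ and $m\ge n^{2^{32\sigma+3}}$. With $\tau=d=2$, there are a placement using only $(n,k)$ codes and a random request sequence with the following properties. Every realization has a reference schedule with no stalls. Every randomized online policy with speed-up $\sigma$ stalls some request for longer than $x$ with probability at least $1/2$.*

*Proof.* See Appendix G.

Thus, for fixed $\eta$, the order $\log\log m$ in Theorems 1 and 2 is optimal. The next result shows that linear growth in $r$ is unavoidable in Corollary 1, for $r$ up to about $\sqrt m$.

**Theorem 4.** *Let $r\ge2$ and $C\ge1$. There are a request sequence on $r(r+1)$ servers, using $(2,1)$ codes, and thresholds $x_1,\dots,x_r$ with the following property. Any schedule, even an offline one, whose tail probability at every $x_i$ is within a factor $C$ of the unit-speed optimum for $x_i$ needs speed-up at least $r/8$.*

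*Proof.* See Appendix H.

## IX. Conclusions

With deterministic chunk times, a speed-up of order $\log\log m$ lets an online policy match the clairvoyant mean stall duration. The same order brings it within any fixed factor above 1 of the clairvoyant tail probability at a given threshold. This holds for all codes, placements and loads, and no smaller order suffices in the worst case. The lower bound uses correlated requests, so less bandwidth may suffice for Poisson arrivals. Reducing the constants to practical values and removing the factor $1+\eta$ remain open.

## Appendix A: Proof of Lemma 1

We have $\bar d<12W_b$ and $(\ell_b-1)\tau<12W_b$. So the reference schedule downloads all segments of an easy block during $[a_v,a_v+132W_b]$. For each segment, fix the first $k_v$ distinct chunks delivered. Their servers satisfy $t_j\le132W_b\le c_0W_b/2$, so the task may use them.

A growth block with $\ell_b<L_v$ has

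$$\ell_b\ge\max\{2\ell_{b-1}-1,\ \ell_{b-1}+1\}\ge\tfrac32\ell_{b-1}.$$

Hence, in any regular block with $\ell_b<L_v$, at least a third of the segments appear for the first time. Allocate such a block by counting the reference chunks of these new segments at each server, and scaling the counts to a point of $Y_e$. The scale factor is at most 3.

Each request has at most two other blocks in the set: the regular block with $\ell_b=L_v$, and one repeat block. Allocate these by counting the reference chunks of all their segments. In total, each reference chunk has weight at most 5.

Suppose a block's window lies in $I$. Then its slot lies in the dyadic parent $I'$ of $I$, and the slot starts between $a_v$ and $a_v+2W_b$. All reference chunks used for such blocks are therefore transmitted within one interval of length $(2+1+132)|I'|=270|I|$. The load on each server is at most $5\cdot270|I|=c_0|I|$. ∎

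## Appendix B: Proof of Lemma 2

**Cut criterion.** A set $F$ is $c$-feasible if and only if

$$\sum_{e\in F}\psi_e(K)\le c\operatorname{cap}(K)\qquad\text{for every cut }K. \tag{6}$$

For necessity, any $y_e\in Y_e$ places at least $\psi_e(K)$ chunks on servers $j$ with $I_e\subseteq K_j$. Apply the feasibility constraints to the maximal windows contained in each $K_j$, and add them.

For sufficiency, take a dyadic interval containing all windows, and form a network with these arcs:

- from the source to each $e\in F$, with capacity $k_e\ell_e$;
- from $e$ to $(j,I_e)$ for $j\in S_e$, with capacity $\ell_e$;
- from $(j,I)$ to $(j,\text{parent of }I)$, or to the sink if $I$ is the top interval, with capacity $c|I|/t_j$.

A flow that saturates the source arcs proves feasibility. Consider a set of arcs separating the source from the sink. Let $K_j$ be the union of those $I$ for which the arc out of $(j,I)$ is in the set. For each $e$, the set contains either its source arc or all its arcs to servers with $I_e\not\subseteq K_j$. Its capacity is thus at least

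$$c\operatorname{cap}(K)+\sum_{e\in F}\big(k_e\ell_e-\psi_e(K)\big)\ge\sum_{e\in F}k_e\ell_e .$$

The max-flow min-cut theorem proves the criterion.

**Supermodularity.** Take unions and intersections of cuts coordinatewise. Then $\operatorname{cap}$ is modular. The count $\#\{j\in S_e:I_e\subseteq K_j\}$ is monotone and supermodular in $K$, and $\psi_e$ is a nondecreasing convex function of this count. Hence $\psi_e$ is monotone, and

$$\psi_e(K)-\psi_e(K\cap K')\le\psi_e(K\cup K')-\psi_e(K').$$

**Feasibility of the admitted tasks.** Put $C=c/\delta$. A union of $C$-feasible sets lying in disjoint dyadic intervals is $C$-feasible. It therefore suffices to show, by induction over task windows $J$, that the admitted set $\mathcal A\subseteq E_J$ is $C$-feasible. For any cut $K$, supermodularity and the optimality of $K^J$ give

$$\begin{aligned}\sum_{e\in\mathcal A}\big[\psi_e(K)-\psi_e(K\cap K^J)\big]&\le\sum_{e\in E_J}\big[\psi_e(K\cup K^J)-\psi_e(K^J)\big]\\&\le C\big[\operatorname{cap}(K\cup K^J)-\operatorname{cap}(K^J)\big]\\&=C\big[\operatorname{cap}(K)-\operatorname{cap}(K\cap K^J)\big].\end{aligned}$$

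Admitted tasks with window $J$ have $\psi_e(K\cap K^J)=0$. The rest of $\mathcal A$ is $C$-feasible by induction. So $\sum_{\mathcal A}\psi_e(K\cap K^J)\le C\operatorname{cap}(K\cap K^J)$. Adding this to the display proves (6) for $\mathcal A$, with constant $C$.

**Proof of (3).** We have $G_J(K^J)\ge G_J(\emptyset)\ge0$. Hence $c\operatorname{cap}(K^J)\le\delta\sum_{E_J}\psi_e(K^J)$, and (6) gives (3).

**Proof of (4).** Define $G$ like $G_J$, but summing over all tasks. For every $K$ and $J$,

$$G(K\cup K^J)-G(K)\ge G_J(K\cup K^J)-G_J(K)\ge G_J(K^J)-G_J(K\cap K^J)\ge0 .$$

So the union $K^*$ of all the cuts $K^J$ has $G(K^*)\ge0$. By (6), $\sum_F\psi_e(K^*)\le\delta\sum_e\psi_e(K^*)$. Since $\delta\le1/2$,

$$\sum_e\psi_e(K^*)\le2\sum_{e\notin F}\psi_e(K^*)\le2m\sum_{e\notin F}\ell_e .$$

Every refused task has $\psi_e(K^*)\ge\ell_e$, which proves (4). ∎

## Appendix C: Proofs of Lemmas 3 and 4

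### A. Prices

Let $R=2^\Delta$ with $\Delta\ge3$. Split each server into $\Delta$ streams of speed $s$, and assign task $e$ to stream $\log|I_e|\bmod\Delta$. The total speed-up is $s\Delta$. It suffices to treat one stream index, since feasibility passes to subsets and (5) can be summed over the streams.

Call the dyadic intervals whose lengths belong to this stream *nodes*. Each node has $R$ children, ordered in time. The *batch* of a node $A$ is the set of tasks with window $A$.

When $A$ starts, the algorithm accepts part of its batch. It gives the accepted tasks integral allocations with $t_j\sum_ey_{ej}\le s|A|/8$ for every $j$. Nodes that start together are handled longest first. Each server works on the shortest window first and discards work whose window has ended. A node $B$ is *hot at $j$* if server $j$ spends at least half of $B$ on tasks with windows contained in $B$.

Each node has prices $p_j(A)$, known when it starts.

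- A node with no nonempty batch strictly above it has a default price $p_0$ at every server.
- A node with an empty batch passes its prices to all its children. Put $f_j(A)=p_j(A)$ in this case.
- Any other node chooses *floors* $f_j(A)\ge p_j(A)$. Its first child has price $f_j(A)$. After a child that is hot at $j$, the price doubles. After any other child it halves, but never below $f_j(A)$.

Prices never decrease from parent to child. Let $\bar p_j(t)=\max_{A\ni t}p_j(A)$. For a node $U$, define

$$P(U)=\sum_j\int_U\bar p_j(t)\,dt,\qquad Q(U)=\sum_{e\text{ accepted},\ I_e\subseteq U}\ \sum_jp_j(I_e)\,t_jy_{ej}.$$

Both are finite because there are finitely many tasks.

**Lemma 5.** *For every node $U$, the following hold.*

*(a) If $F$ is $c$-feasible with allocations $y^*$, then $\sum_{e\in F,\,I_e\subseteq U}\sum_jp_j(I_e)t_jy^*_{ej}\le cP(U)$.*

*(b) $P(U)\le|U|\sum_jp_j(U)+\sum_{A\subseteq U}\sum_j\big(f_j(A)-p_j(A)\big)|A|+16\,Q(U)/s$.*

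*(c) If server $j$ does not finish its accepted work from the batch of $U$, then some child of $U$ is hot at $j$ and has price at least $2^{R/2-1}f_j(U)$.*

*Proof.* (a) Fix $j$ and $u>0$. The maximal windows in $U$ with price above $u$ are disjoint and lie in $\{\bar p_j>u\}$. So tasks of $F$ in $U$ with price above $u$ put load at most $c\,|\{t\in U:\bar p_j(t)>u\}|$ on $j$. Integrate over $u$ and sum over $j$.

(b) Fix $j$. The integral of $\bar p_j$ is the area of $\{(t,u):t\in U,\ 0<u<\bar p_j(t)\}$. Follow the nodes containing $t$ downward from $U$. Each point of this region is of one of three kinds:

1. $u<p_j(U)$;
2. $p_j(A)\le u<f_j(A)$ for a node $A\subseteq U$ containing $t$;
3. $f_j(A)\le u<p_j(B)$ for a node $A\subseteq U$ and a child $B$ of $A$ containing $t$.

The first two kinds give the first two terms of (b).

For the third kind, fix $u$. Let $T_u$ be the set of times at which $j$ works on a task with window in $U$ and price above $u/2$. The child $B$ belongs to a maximal run $B_a,\dots,B_b$ of consecutive children of $A$ with price above $u$. The first child has price $f_j(A)\le u$, so $a\ge2$. Thus $B_{a-1}$ is hot and has price above $u/2$.

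All prices of children of $A$ are $f_j(A)$ times powers of two, and $p_j(B_a)$ is the least such value above $u$. Hence $p_j(B_b)\ge p_j(B_a)$. Every step within the run doubles or halves the price exactly, so at least half of $B_a,\dots,B_{b-1}$ are hot. It follows that at least half of $B_{a-1},\dots,B_b$ are hot. Therefore $T_u$ fills at least a quarter of the interval formed by these children.

A finite family of intervals has a subfamily with the same union that covers each point at most twice. So the times of the third kind at level $u$ have measure at most $8|T_u|$. Finally, $\int_0^\infty|T_u|\,du$ is at most $2/s$ times the contribution of server $j$ to $Q(U)$. Summing over $j$ proves (b).

(c) The batch of $U$ yields only to tasks whose windows lie in children of $U$. If at least $R/4$ children were not hot, it would have time $|U|/8$ available and would finish. So more than $3R/4$ children are hot. Before the last hot child, the price doubles at least $3R/4-1$ times and halves at most $R/4$ times. ∎

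**Rounding.** Suppose fractional allocations $y_e\in Y_e$ for tasks of one batch put load at most $C|A|$ on each server. They form a flow with integral demands $k_e\ell_e$, arc capacities $\ell_e$, and server capacities $\lceil C|A|/t_j\rceil$. By integrality of minimum-cost flows, there are integral allocations of no greater cost $\sum_{e,j}p_j(A)t_jy_{ej}$. By $c$-admissibility, their load is at most $(C+c)|A|$.

### B. Proof of Lemma 3

Take $s\ge64c$, $p_0=1$, and

$$f_j(A)=\max\Big\{p_j(A),\ \frac{\|p(A)\|_\infty}{4m}\Big\}.$$

Accept every task. For each batch, take the cheapest fractional allocation with load at most $c|A|$, and round it. The allocation that witnesses feasibility is a candidate, so Lemma 5(a) gives $Q(U)\le cP(U)$ for every node $U$.

Fix $t$ and $j$. The intervals $[p_j(A),f_j(A))$, over nodes $A\ni t$, are disjoint. The nonempty ones lie below $\|\bar p(t)\|_\infty/(4m)$. So the floor term in Lemma 5(b) is at most $P(U)/4$. The last term is also at most $P(U)/4$, and therefore

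$$P(U)\le2m\,\|p(U)\|_\infty|U|.$$

If a task with window $U$ failed, Lemma 5(c) would give

$$P(U)\ge2^{R/2-1}\,\frac{\|p(U)\|_\infty}{4m}\cdot\frac{|U|}R .$$

Together these force $2^{R/2}\le16m^2R$. Choose a power of two $R=O(\log m)$ that violates this inequality. Then no task fails, and $s\Delta=O(c\log\log m)$. ∎

### C. Proof of Lemma 4

Put $C=c/\delta$ and $\mu=\varepsilon/(2cm)$, and take $s\ge32C$. Choose a power of two $R=O(\log(m/\varepsilon))$ with $2^{R/2-1}-1\ge R/(c\mu)$. Let $V(A)$ be the total budget of the batch of $A$ if $|A|>h_0$, and zero otherwise. Use $p_0=0$ and

$$f_j(A)=p_j(A)+\mu V(A)/|A|.$$

**Acceptance and charges.** At node $A$, maximize $\sum_e\big[w_e\phi_e-\sum_jp_j(A)t_jy_{ej}\big]$ over its batch, subject to

$$0\le\phi_e\le1,\qquad0\le y_{ej}\le\ell_e\phi_e\mathbf 1_{j\in S_e},\qquad\sum_jy_{ej}=k_e\ell_e\phi_e,\qquad t_j\sum_ey_{ej}\le C|A|.$$

Let $z_j(A)\ge0$ be optimal multipliers for the last constraints. Put

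$$\pi_e=\min_{y\in Y_e}\sum_j\big(p_j(A)+z_j(A)\big)t_jy_j,$$

with $\pi_e=\infty$ if $Y_e$ is empty. By linear programming duality, each $(\phi_e,y_e)$ maximizes its own term of the Lagrangian. Hence $\pi_e<w_e$ implies $\phi_e=1$. Also, for every task,

$$\sum_j\big(p_j(A)+z_j(A)\big)t_jy_{ej}\le\min\{\pi_e,w_e\}. \tag{7}$$

Accept the tasks with $\pi_e<w_e$ and round their allocations. The load is at most $(C+c)|A|\le s|A|/8$. Charge $\pi_e$ to each completed task and $w_e$ to every other task.

**Analysis.** Let $U$ be a node containing all windows, so that $p(U)=0$. Write $P=P(U)$, $Q=Q(U)$ and $Z=\sum_A|A|\sum_jz_j(A)$. Summing (7) and using complementary slackness gives

$$\sum_e\chi_e\ge Q+CZ. \tag{8}$$

Suppose an accepted task of node $A$ fails. By Lemma 5(c), $A$ has a hot child, so $|A|>h_0$. Moreover, for some server $j$ and child $B$,

$$\big(p_j(B)-p_j(A)\big)|B|\ge(2^{R/2-1}-1)\frac{\mu V(A)}R\ge\frac{V(A)}c .$$

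The quantities on the left, summed over all servers and all parent-child pairs in $U$, equal $P$. So the accepted tasks that fail have total budget at most $cP$.

Let $F$ be $c$-feasible. Bounding each $\pi_e$ by the witnessing allocation and using Lemma 5(a) gives $\sum_F\pi_e\le cP+cZ$. Only an accepted task that fails can have $\chi_e>\pi_e$. Lemma 5(b) gives $P\le\mu m\mathcal W+16Q/s$. Therefore

$$\sum_{e\in F}\chi_e\le2cP+cZ\le\varepsilon\mathcal W+\delta(Q+CZ).$$

Together with (8), this proves (5). ∎

## Appendix D: Proof of Theorem 1

First suppose that no block is issued after some time $T$, so that there are finitely many tasks. Give admitted blocks charge zero, and let $X$ be the total charge. Let $M_v$ be the slot length of the last failed block of $v$, or zero if none fails. That block is charged $M_v$, so $\sum_vM_v\le X$.

*Mark* the last failed block $\hat b$ of each request and all its issued blocks after $\hat b+1$. If no block of the request fails, mark all its issued blocks. Blocks $0,\dots,\hat b+1$ have total slot length at most $4M_v$, and they include every issued repeat block of $v$. Consequently:

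- $X$ is at most four times the charge of the marked blocks;
- the repeat blocks have total budget at most $4X$;
- each request has at most one marked repeat block.

A block that is not easy has $W_b<\Gamma_v^*/108$. All such blocks together have total slot length at most

$$H=\frac1{54}\sum_v\Gamma_v^* .$$

The easy growth blocks are $c_0$-feasible by Lemma 1. By (1) and (4), the refused blocks have total budget at most

$$\frac\tau6\cdot2m\cdot\frac{24}\tau H=8mH .$$

Thus $\mathcal W\le4X+8mH$ in (5).

Let $F$ be the set of easy marked blocks sent to the auction. By Lemma 1 and (5),

$$\sum_{e\in F}\chi_e\le\frac X{16}+\frac{4X+8mH}{64m}\le\frac X8+\frac H8 .$$

Hence $X\le4(X/8+H/8+H)$, so $X\le9H$. It follows that

$$6\sum_vM_v\le\sum_v\Gamma_v^*. \tag{9}$$

The truncated run agrees with the actual run until time $T$, and (9) does not depend on $T$. So no block with $6W_b>\sum_v\Gamma_v^*$ ever fails. The actual run therefore issues finitely many blocks and satisfies (9).

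If $\hat b$ is the last failed block of $v$, then block $\hat b+1$ is issued and is completed by $a_v+6M_v$. All later segments satisfy (2). If no block fails, all segments satisfy (2). In either case,

$$D_v^{(q)}-a_v-d-(q-1)\tau\le6M_v-\tfrac12\big(d+(q-1)\tau\big). \tag{10}$$

Thus $\Gamma_v\le6M_v$, and (9) proves the inequality. The speed-up follows from Lemmas 3 and 4. ∎

## Appendix E: Proof of Theorem 2

**Every final account is at most $1+\delta$.** Let the last issued block of $v$ have slot $[t,t+W)$. The account at time $t$ and the auction charge of this block sum to at most 1.

Any further charge comes from a test window $J$ that ends after $t$ and contains a test window of $v$. Such a $J$ contains $t$. If it contains the last test window of $v$, then $|J|\ge W/2$. Otherwise it starts before $t$, and $|J|>W$ because $t$ is a multiple of $W$. There is at most one such $J$ of each length, so $\sum_J1/|J|\le4/W$.

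By (1), the issued growth blocks of $v$ contain at most $48W/\tau$ segments in total. Also $\psi_e\le m\ell_e$. The further charges are therefore at most

$$\lambda\tau\cdot\frac{48mW}\tau\cdot\frac4W=\delta .$$

**The total charge.** Let $X$ be the sum of all final accounts. By (1), a refused block has $\psi_e(K^J)\ge\ell_e\ge12|J|/\tau$ at its own test window $J$, so it is charged at least $12\lambda$. Budgets are at most 1, and hence $\mathcal W\le X/(12\lambda)$ in (5).

Let $F$ consist of the issued blocks of requests with $\Gamma_v^*\le x$. These blocks are easy and regular, so $F$ is $c_0$-feasible by Lemma 1. Apply (3) to the filter charges and (5) to the auction charges. The blocks of $F$ are charged at most

$$\delta X+\frac{\varepsilon X}{12\lambda}=2\delta X .$$

With $N^*=\#\{v:\Gamma_v^*>x\}$, we get $X\le2\delta X+(1+\delta)N^*$. Since $\delta=\eta/5\le1/5$, this gives $X\le(1+\eta)N^*$.

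**The stalled requests.** If the final account of $v$ is below 1, then all its regular blocks were issued and none failed. By (2),

$$D_v^{(q)}-a_v-d-(q-1)\tau\le x-\tfrac12\big(d+(q-1)\tau\big), \tag{11}$$

so $\Gamma_v\le x$. At most $X$ requests have an account of 1 or more, which proves the inequality. The speed-up follows from Lemmas 3 and 4. ∎

## Appendix F: Proof of Corollary 2

Simulate the non-preemptive policy of Corollary 1 and Remark 1 with $t_j=\beta_j$. Every realization of a unit-speed policy with random service times is a reference schedule for these $t_j$. So (9) and the bound $X\le(1+\eta)N^*$ hold against every such realization.

When the simulation starts a chunk at server $j$, place the real chunk in a first-in-first-out queue served at speed $\sigma'$. These arrivals do not depend on the real service times, and they are at least $\beta_j/\sigma$ apart. A real service takes time $\beta_j/\sigma'+E$, where $E$ is exponential with rate $\alpha_j\sigma'$. By the choice of $\sigma'$, each increment in the waiting time recursion is at most $E-2/(\alpha_j\sigma')$.

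Put $\nu_j=\alpha_j\sigma'/2$. Then $\mathbb E\,e^{\nu_jE}=2$, so the bound on the increment has exponential moment $2/e<1$. Kingman's inequality [16] states that a random walk whose increments $\zeta$ satisfy $\mathbb E\,e^{\nu_j\zeta}\le1$ ever exceeds $y$ with probability at most $e^{-\nu_jy}$. The same bound therefore holds for the waiting time.

A real chunk lags its simulated completion by at most its waiting time plus its own independent $E$. Hence

$$\Pr(\text{lag}>y)\le2e^{-\nu y}\qquad(y\ge0).$$

By (10) and (11), segment $q$ has slack $y_q=(d+(q-1)\tau)/2$. Sum over the at most $k$ chunks that complete each segment, and use $\sum_q2ke^{-\nu y_q}\le\xi$. This gives $\mathbb E\,\Gamma_v\le6M_v+\xi/\nu$ for every request. It also gives $\Pr(\Gamma_v>x)\le\xi$ for every request whose final account is below 1. Averaging over the requests completes the proof. ∎

## Appendix G: Proof of Theorem 3

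**Construction.** Put $g=n-k+1\ge2$ and $D=\lceil32\sigma\rceil$, and fix an integer $\Lambda\ge\max\{1,x\}$. For $1\le i<2^D$, let $w(i)$ be the largest power of two dividing $i$. Define

$$L_i=\Lambda w(i),\qquad J_i=\big[4\Lambda i,\ 4\Lambda(i+w(i))\big).$$

All the $J_i$ end by time $4\Lambda2^D$, and $\sum_iL_i=\Lambda D2^{D-1}$.

The *core servers* are the strings $z\in\{1,\dots,g\}^{2^D-1}$. An *$i$-line* is a set of $g$ core servers that differ only in coordinate $i$. For each $i$ and each $i$-line, there are $g-1$ videos of $L_i$ segments. Each is stored on the line and on $k-1$ helper servers of its own. The number of servers is at most $k2^Dg^{2^D}\le n^{2^{D+2}}\le m$. Any remaining servers store nothing.

Draw a core server $\omega$ uniformly at random. When $J_i$ starts, consider the $i$-lines that agree with $\omega$ in every coordinate $i'$ for which $J_{i'}$ has ended. Each video of these lines is requested once.

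**A schedule without stalls.** Assign the $g-1$ requests of an $i$-line to its $g-1$ servers with $z_i\ne\omega_i$, one each. The helpers supply the other chunks and are never late, since segment $q$ is due $2q$ after arrival.

Suppose a core server $z$ receives requests with indices $i<i'$. Since $z_i\ne\omega_i$, the interval $J_i$ has not ended when $J_{i'}$ starts. Thus $i'-i<w(i)$, and so $w(i')=w(i'-i)\le i'-i$.

Now take an interval of length $y$ that starts at an arrival assigned to $z$. That request has at most $y/2$ chunks due from $z$ in the interval. Summing the last inequality over consecutive indices shows that the later requests assigned to $z$ in the interval need at most $y/4$ chunks from it in total.

On one machine, preemptive earliest-deadline-first meets all deadlines if no interval contains more work, both released and due within it, than its length [15]. So no request stalls.

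**Online policies.** Let $\mathcal E$ be the event that every request is fully downloaded by the end of its interval $J_i$. The videos of the $i$-line through $\omega$ are always requested. On $\mathcal E$, this line delivers at least $(g-1)L_i$ chunks for them during $J_i$, because the helpers supply only $k-1$ chunks of each segment.

Condition on the policy's randomness and on all coordinates of $\omega$ except $\omega_i$. This fixes the line. It also fixes the policy's behavior until $J_i$ ends, because earlier arrivals do not depend on $\omega_i$. Server $\omega$ is uniform on the line, so in expectation it delivers a $1/g$ share of these chunks. Removing the conditioning, this is at least $\Pr(\mathcal E)L_i/2$ chunks.

Summing over $i$ and comparing with the capacity of one server gives

$$\Pr(\mathcal E)\,\Lambda D2^{D-2}\le4\sigma\Lambda2^D .$$

Hence $\Pr(\mathcal E)\le16\sigma/D\le1/2$. Outside $\mathcal E$, some request stalls for more than $4L_i-2L_i\ge2\Lambda>x$. ∎

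## Appendix H: Proof of Theorem 4

Take $\tau=d=1$ and $B=\lceil4C\rceil$. For $1\le i\le r$, put $L_i=B^i$ and $x_i=B^rr^i$, and let $T=x_r$. There are $r$ shared servers, and $r$ private servers for each level $i$. Each pair of a shared server and a level-$i$ private server stores a replicated video of $L_i$ segments.

Level $i$ has bursts at times $0,x_i,\dots,T-x_i$. Successive bursts use the private servers of that level cyclically. For each shared server, a burst contains $x_i/L_i$ requests for the video stored there and on the burst's private server. So a burst has $rx_i$ chunks, and level $i$ has $N_i=rT/L_i$ requests.

For threshold $x_i$, serve level $i$ on the shared servers and every other level on its private servers. Level-$i$ bursts finish within time $x_i$. Bursts of a level $i'<i$ finish within time $rx_{i'}\le x_i$. The optimal number of requests with stall above $x_i$ is therefore at most

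$$\sum_{i'>i}N_{i'}\le\frac{N_i}{B-1}\le\frac{N_i}{2C}.$$

Consider a schedule with speed-up $\sigma$ that is within a factor $C$ at every threshold. At least half the requests of each level $i$ stall for at most $x_i$. These requests are downloaded within $x_i+L_i\le2x_i$ of their arrival, and they contain at least $rT/2$ chunks.

The private server supplies at most $2\sigma x_i$ of these chunks per burst, or $2\sigma T$ over the level. The shared servers must supply the rest by time $2T$. Summing over the levels gives

$$r\Big(\frac{rT}2-2\sigma T\Big)\le2\sigma rT,$$

and hence $\sigma\ge r/8$. ∎
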